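# The Speed of Bayesian Learning on Networks with Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed learning, many agents each hold a noisy view of one hidden state and can only pass their estimates to their neighbors. We study the basic case: the views are independent Gaussians, and each agent repeatedly announces its posterior mean. On a graph with $n$ vertices, diameter $D$ and minimum degree $\delta$, Mossel, Olsman and Tamuz proved convergence within $2nD$ rounds and asked whether $O(n/\delta)$ rounds suffice. We show that, in the worst case over graphs with given bounds on $n/\delta$ and $D$, collecting a $1-\varepsilon$ fraction of the available precision takes $\Theta(\sqrt{nD/\delta}\,\log(1/\varepsilon))$ rounds. So the answer is yes at every fixed accuracy, and no for exact convergence, even on dense graphs. Moreover, on some graphs of diameter at most 10, every agent misses half of the precision for polynomially many rounds.

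## 1 Introduction

In areas like sensor fusion and social learning, the evidence about a hidden state is spread over a network, and only estimates travel along the edges. Bayesian updating on a network is computationally hard in general [4], but with Gaussian signals it reduces to linear algebra. For this case [3] showed that all agents reach the estimate they would form from the pooled signals. In [7] the time needed was bounded by $2nD$ on every graph, and by $D$ on trees and distance-transitive graphs. Based on simulations, [7] conjectured the bound $O(n)$ (Conjecture 5.1) and asked about the stronger bound $O(n/\delta)$ (Open Problem 5.2).

Learning can take longer than $D$ rounds because a signal which arrives along several routes is counted several times.

**Example 1.** Let $S_0,\dots,S_k$ be independent $N(\theta,1)$ variables. An observer who is told $S_0+S_g$ for $g=1,\dots,k$ has heard from all $k+1$ signals. Yet its best estimate has precision (inverse variance) $4k/(k+1)<4$, since it cannot separate $S_0$ from the rest.

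Later rounds repair this loss, and we determine how long the repair can take. For graphs with $n/\delta\le m$ and diameter at most $D$, the worst-case time to reach precision $(1-\varepsilon)n$ is
$$\Theta\big(\sqrt{mD}\,\log(1/\varepsilon)\big).$$
This holds for every $m$ above an absolute constant, every $10\le D\le 3m$ and every $0<\varepsilon\le1/2$. The diameter is always less than $3n/\delta$, so $O((n/\delta)\log(1/\varepsilon))$ rounds suffice on every graph. To our knowledge the best earlier general bound was $2nD$, even for constant $\varepsilon$.

Agreement of Bayesian agents with arbitrary signals is studied in [1], and one-pass least squares aggregation on directed acyclic graphs in [2, 6]. In those settings a hard instance can use correlated signals. Here the signals are i.i.d., so all the difficulty must come from the graph.

Our upper bound combines a telescoping potential, as in [1], with an orthogonality property like that of conjugate gradients [5]. Our lower bound confines the agents to polynomials of slowly growing degree, in the style of [8]. It then interpolates at squares, a device used in [9].

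Section 2 sets up the model and treats two neighboring agents. Section 3 proves the upper bound, Section 4 builds networks which match it, and Section 5 concludes.

## 2 Preliminary

### 2.1 Model Set Up

The agents are the vertices of a connected undirected graph $G=(V,E)$ with $n\ge2$, which is known to all. We write $N[v]$ for $v$ together with its neighbors.

**Assumption 1 (Signal Assumption).** Agent $v$ observes $S_v\sim N(\theta,1)$. The signals are independent given $\theta$, and the prior on $\theta$ is flat.

**Assumption 2 (Communication Assumption).** At each time $t=0,1,\dots$, every agent announces to its neighbors the posterior mean of $\theta$, given its own signal and their earlier announcements.

Identify $x\in\mathbb R^V$ with the statistic $\langle x,S\rangle$. Suppose an agent has observed the statistics in a subspace $\mathcal K$, and let $y$ be the projection of the all-ones vector $\mathbf 1$ onto $\mathcal K$. Its posterior has mean $\langle y,S\rangle/\|y\|^2$ and precision $\|y\|^2$. The process is therefore the deterministic recursion
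$$\mathcal K_v(t)=\operatorname{span}\{e_v,\ y_u(s):u\sim v,\ s<t\},\qquad y_v(t)=\operatorname{Proj}_{\mathcal K_v(t)}\mathbf 1 .$$
We say that $v$ *knows* the vectors in $\mathcal K_v(t)$, and we call $y_v(t)$ its *message*. Its *residual* is $r_v(t)=\mathbf 1-y_v(t)$. With $\rho_v(t)=\|r_v(t)\|^2$, its precision is $n-\rho_v(t)$. Define
$$T_\varepsilon(G)=\min\{t:\rho_v(t)\le\varepsilon n\text{ for all }v\}.$$
Thus $T_0$ is the exact convergence time. Let $\chi_v(t)$ be the indicator of the ball of radius $t$ around $v$.

**Lemma 1.**

(a) $r_v(t)\perp\mathcal K_v(t)$. In particular $r_v(t)$ vanishes on $N[v]$ for $t\ge1$.

(b) If $u\in N[v]$ and $s<t$, then $\langle r_u(s),r_v(t)\rangle=\rho_v(t)$ and $\|r_u(s)-r_v(t)\|^2=\rho_u(s)-\rho_v(t)$.

(c) Vectors in $\mathcal K_v(t)$ are supported within distance $t$ of $v$. If $\chi_v(t)\in\mathcal K_v(t)$, then $y_v(t)=\chi_v(t)$.

(d) If $N[u]\subseteq N[v]$ and $t\ge1$, then $\mathcal K_u(t)\subseteq\mathcal K_v(t)$.

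*Proof.* Parts (a) and (d) follow from the recursion and $y_u(0)=e_u$. For (b), the vector $r_u(s)-r_v(t)=y_v(t)-y_u(s)$ lies in $\mathcal K_v(t)$, so it is orthogonal to $r_v(t)$. The support claim in (c) follows by induction, and it gives $\mathbf 1-\chi_v(t)\perp\mathcal K_v(t)$. ∎

### 2.2 Disagreement between Two Agents

Let $R(t)=\max_v\rho_v(t)$. By Lemma 1(b) it is nonincreasing.

**Lemma 2.** For neighbors $u,v$ and any $t_0\le t_1$,
$$\Big\|\sum_{t=t_0}^{t_1}\big(r_u(t)-r_v(t)\big)\Big\|^2\le4R(t_0).$$

*Proof.* Let $\Delta(t)=r_u(t)-r_v(t)=y_v(t)-y_u(t)$. If $s<t$, both agents know $\Delta(s)$ at time $t$, so both residuals are orthogonal to it. Hence the vectors $\Delta(t)$ are pairwise orthogonal.

For $w\in\{u,v\}$, Lemma 1(b) gives
$$\|\Delta(t)\|^2\le2\|r_u(t)-r_w(t+1)\|^2+2\|r_v(t)-r_w(t+1)\|^2=2\big(\rho_u(t)+\rho_v(t)-2\rho_w(t+1)\big).$$
Average over the two choices of $w$ and sum over $t$. The sum telescopes to at most $2\rho_u(t_0)+2\rho_v(t_0)$. ∎

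**Remark 1.** The bound does not depend on the length of the window. So residuals of neighbors, averaged over $T$ rounds, differ by at most $2\sqrt{R(t_0)}/T$.

## 3 Fast Learning via Averaged Residuals

**Theorem 1.** Let $G$ have diameter at most $D$, and let $m\ge n/\delta$ be an integer. For $0<\varepsilon<1$,
$$T_\varepsilon(G)\le1+28\sqrt{mD}\,\lceil\log_2(1/\varepsilon)\rceil .$$

Averaged residuals change little along an edge, and each one vanishes around its owner. The next lemma shows that such vectors must be short.

**Lemma 3.** Suppose each $p_v\in\mathbb R^V$ vanishes on $N[v]$, and $\|p_u-p_v\|^2\le\sigma$ for every edge $uv$. Then $\|p_o\|^2\le98\,mD\,\sigma$ for every vertex $o$.

*Proof.* Draw $m$ vertices independently and uniformly. A given vertex lies in none of their closed neighborhoods with probability at most $(1-\delta/n)^m<1/2$. So there is a set $X$ of at most $m$ vertices whose closed neighborhoods together carry at least half of $\|p_o\|^2$.

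Next we connect $X$ to $o$ with few edges. Let $Y\ni o$ be a maximal set with pairwise distances at least 3. Its closed neighborhoods are disjoint, so $|Y|\le m$. By maximality every vertex is within distance 2 of $Y$.

Join two members of $Y$ if their distance is at most 5. Along a shortest path from $o$ to a member of $Y$, replace each vertex by a nearest member of $Y$. This shows that every member is at most $D$ such steps from $o$. Take a breadth-first tree of this auxiliary graph, replace its edges by paths in $G$, and attach each vertex of $X$ by at most two edges. We get a set $F$ of at most $7m$ edges, within which every $x\in X$ is joined to $o$ by a path of length at most $7D$.

If $w\in N[x]$ with $x\in X$, then $p_x(w)=0$. Cauchy–Schwarz along the path gives
$$p_o(w)^2\le7D\sum_{uv\in F}\big(p_u(w)-p_v(w)\big)^2 .$$
Summing over these $w$ yields $\|p_o\|^2/2\le7D\cdot7m\,\sigma$. ∎

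*Proof of Theorem 1.* Let $t_0\ge1$, $T=\lceil28\sqrt{mD}\rceil$, $t_1=t_0+T-1$ and $p_v=\sum_{t=t_0}^{t_1}r_v(t)$. Lemmas 1(a), 2 and 3 give $\|p_v\|^2\le392\,mD\,R(t_0)$.

By Lemma 1(b), any two terms of $p_v$ have inner product at least $\rho_v(t_1)$. Therefore $\|p_v\|^2\ge T^2\rho_v(t_1)\ge784\,mD\,\rho_v(t_1)$. So $R$ halves within $T-1\le28\sqrt{mD}$ rounds. Iterate from $R(1)\le n$. ∎

**Remark 2.** Taking every third vertex of a shortest path gives disjoint closed neighborhoods, so the diameter is less than $3n/\delta$. Hence $T_\varepsilon=O((n/\delta)\log(1/\varepsilon))$ on every graph for $\varepsilon\le1/2$.

## 4 Slow Learning via Shared Signals

**Theorem 2.** For all integers $d\ge2$ and $q,\ell\ge1$ there is a graph with diameter at most $4d+2$, with $n/\delta\le20200\,q^2d$ and with $n=O(dq^7\ell^4)$, such that
$$T_{2^{-\ell}}(G)\ge q\ell(d-1).$$

This matches Theorem 1. Given $m\ge40400$, $10\le D\le3m$ and $\varepsilon\le1/2$, choose
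$$d=\min\Big\{\Big\lfloor\frac{D-2}4\Big\rfloor,\Big\lfloor\frac m{20200}\Big\rfloor\Big\},\qquad q=\Big\lfloor\sqrt{\frac m{20200\,d}}\Big\rfloor,\qquad\ell=\lfloor\log_2(1/\varepsilon)\rfloor .$$
Then $T_\varepsilon(G)=\Omega(\sqrt{mD}\log(1/\varepsilon))$.

The network runs many versions of Example 1 at once, with different sizes for the shared and private parts. Each version needs a different correction. A trip across the network will only multiply the remaining errors by fixed factors, one for each version, so the agents can only form polynomials in these factors.

### 4.1 The Network

Fix integers $k,d\ge2$ and $J,W\ge1$, and sizes $a_i,b_i\ge1$ for $i=0,\dots,J$.

The *skeleton* $\Sigma$ has vertices $h,h'$ and centers $c_1,\dots,c_k$. Three paths leave each $c_g$:

- a *left arm* of $d$ edges to $h$;
- a *right arm* of $d$ edges to $h'$;
- a pendant *tail* of $d+1$ edges.

Their edges are numbered starting from $c_g$. There is also one pendant edge at $h$ and one at $h'$.

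Replace each edge $e$ of $\Sigma$ by a clique $Q_e$, consisting of its two endpoints and some new *inner* vertices. The cliques of the pendant edges at $h$ and $h'$ are called $H$ and $H'$. Inner vertices come in three kinds.

- Every clique has $W$ padding vertices.
- The last clique of tail $g$ contains *groups* $A_{g,i}$ of size $a_i$. The cliques $H$ and $H'$ contain groups $B_i$ and $B_i'$ of size $b_i$.
- A *relay* in $Q_{ss'}$ consists of three vertices $u,u^s,u^{s'}$.

The *terminal* of a relay at $s$ is $\{u,u^s\}$. A group counts as a terminal at the non-leaf endpoint of its edge. To *link* two terminals at the same skeleton vertex means to add all edges between them. A *wire* along a path of $\Sigma$ has one new relay in each clique of the path, with consecutive relays linked.

| | **Construction: Wiring for Each Pair $(g,i)$** |
|---|---|
| Step 1 | Lay wire 1 along the first $d$ edges of tail $g$. Link its outer end to $A_{g,i}$. |
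| Step 2 | Lay wire 2 along right arm $g$. Link its outer end to $B_i'$. |
| Step 3 | Lay wire 3 along left arm $g$ and the pendant edge at $h$. Link its terminal at $c_g$ to those of wires 1 and 2. |
| Step 4 | Put one more relay, the *tap*, in the first clique of left arm $g$. Link its terminal at $c_g$ to that of wire 1. |
| Step 5 | Repeat Steps 1–4 with new relays, exchanging left and right, $h$ and $h'$, and $B_i$ and $B_i'$. |

Picture each inner vertex at the midpoint of its edge. Then an edge of $G$ covers distance at most 1 in $\Sigma$. All lower bounds on distances below come from this observation. We use the same symbol for a set of vertices and its indicator vector.

### 4.2 The First Rounds

At first the agents simply average their balls, as they do on trees [7].

For an inner vertex $v$ in a terminal at $s$, let $F_{v,s}(1)$ be the union of the terminals linked to it. Let $F_{v,s}(t+1)$ be the union of the sets $F_{u,s''}(t)$, where $u$ runs over the relays linked to that terminal and $s''$ is the other endpoint of the clique of $u$. These sets are empty if $v$ is in no terminal at $s$. The unions are disjoint, because different wires leaving a terminal never meet again.

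**Lemma 4.** We have $y_v(t)=\chi_v(t)$ for all $v$ when $t\le2d-1$, and for all inner $v$ when $t\le2d$. For a relay in $Q_{ss'}$ and $1\le t\le2d$,
$$y_u(t)-y_{u^s}(t)=F_{u,s'}(t).\tag{1}$$

*Proof.* First lift the cliques and links to the universal covering tree of $\Sigma$. Let $e=ss'$, and let $U_e(t)$ indicate the vertices within distance $t$ of $Q_e$.

Every $x\notin Q_e$ lies on the side of exactly one endpoint, say $s$. Each vertex on that side with a neighbor in $Q_e$ is adjacent to $s$ and not to $s'$. So
$$\operatorname{dist}(x,Q_e)=\operatorname{dist}(x,s)=\operatorname{dist}(x,s')-1 .$$
For $t\ge1$ this gives
$$\chi_s(t)+\chi_{s'}(t)=U_e(t)+U_e(t-1),\tag{2}$$
$$\chi_s(t)-\chi_s(t-1)=\sum_{e\ni s}\big(U_e(t-1)-\chi_s(t-1)\big).\tag{3}$$

An inner $v\in Q_e$ is as close to $x$ as $s$ is if and only if it has a linked neighbor $u$, in some $Q_{ss''}$, with $\operatorname{dist}(x,u)=\operatorname{dist}(x,s)-1$. This happens exactly when either $x=u$, or $x$ lies beyond $s''$ and is as close to $u$ as to $s''$. By induction,
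$$\chi_v(t)=U_e(t-1)+F_{v,s}(t)+F_{v,s'}(t)\qquad(t\ge1).\tag{4}$$
In particular $\chi_u(t)-\chi_{u^s}(t)=F_{u,s'}(t)$ for a relay.

It follows that for $t\ge1$, each $\chi_v(t)$ is a linear combination of vectors $\chi_w(t')$ with $w\in N[v]$ and $t'<t$:

- We get $U_e(t-1)$ from (2) and $U_e(0)=\sum_{w\in Q_e}\chi_w(0)$.
- A skeleton vertex then uses (3).
- An inner vertex uses (4). It obtains $F_{v,s}(t)$ from the differences within the linked terminals at time $t-1$, or directly if $t=1$.

Now push these identities down to $G$. They remain identities between indicators as long as the balls involved project injectively. If a ball of radius $t$ does not, its center lies on a closed walk of length at most $2t$ which is not contractible in $\Sigma$. The girth of $\Sigma$ is $4d$, so this requires $t\ge2d$.

Such a walk of length exactly $4d$ through an inner vertex would move from midpoint to midpoint around a cycle of $\Sigma$. It would need a link between two arms at $h$, and there is none. The lemma now follows from Lemma 1(c) by induction on $t$. ∎

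Let $C_g$ be the union of the cliques of tail $g$ and the first cliques of its two arms. Call $C_1,\dots,C_k,H,H'$ the *zones*. Different zones are at distance at least $d-1$. An *exit* is a vertex of a zone which has a neighbor outside that zone.

Let $\mathcal E$ be the span of all group indicators, and let $\bar x$ be the projection of $x$ onto $\mathcal E$. To the zones $C_g$ and $H$ we assign the spaces
$$Z_g=\operatorname{span}_i\{A_{g,i},B_i,B_i'\},\qquad Z=\operatorname{span}_{g,i}\{B_i,\ A_{g,i}+B_i'\}.$$
From now on, every statement about $H$ and the left arms includes its mirror image.

**Lemma 5.** Let an exit send a message $y$ out of its zone along left arm $g$.

(a) If the sender is in $C_g$, then it knows $Z_g$ or $\bar y\in Z$.

(b) If the sender is in $H$, then it knows $Z$ or $\bar y\in Z_g$.

*Proof.* Write $\pi_{g,i}=A_{g,i}+B_i'$. By (1), the $j$-th relay of wire 3 reveals $\pi_{g,i}$ to its clique in the messages of time $d+j$, for $j\le d$.

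(a) In the first clique of the left arm, wire 3 reveals $\pi_{g,i}$ and the tap reveals $A_{g,i}$ at time $d+1$. The mirror image of wire 2 reveals $B_i$ at time $d$. So the whole clique knows $Z_g$ from time $d+2$ on.

Earlier messages are balls, since $d+1\le2d-1$. All groups of types $A$ and $B'$ are at distance at least $d+1$ from this clique, and at least $d+2$ from its outer endpoint. By (4), an earlier message can meet them only through wire 3, which contributes $\pi_{g,i}$, or through a tap. Taps contain no exits. Hence $\bar y\in Z$.

(b) Everyone in $H$ knows each $B_i$ at time 1. Also $h$ knows each $\pi_{g,i}$ at time $2d+1$, so it knows $Z$ from then on.

Let $z\in H$ belong to the terminal at $h$ of the last relay of wire 3. Let $\{u,u^h\}$ be the terminal linked to it. Then
$$\mathcal K_z(2d+1)=\mathcal N+\operatorname{span}\{\pi_{g,i}\},$$
where $\mathcal N$ is spanned by everything $z$ has observed except $y_u(2d)$.

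All neighbors of $z$ lie in $N[h]$, and all but $u$ have their closed neighborhoods inside $N[h]$. Lemma 1(d) therefore gives $y_h(2d)\in\mathcal N\subseteq\mathcal K_h(2d)$. So the projection of $\mathbf 1$ onto $\mathcal N$ is $y_h(2d)$. The groups of types $A$ and $B'$ are at distance at least $2d+1$ from $H$, so $\pi_{g,i}\perp\mathcal N$. Thus
$$y_z(2d+1)=y_h(2d)+\pi_{g,i}.\tag{5}$$
Consequently all of $H$ knows $Z$ from time $2d+2$ on.

It remains to check the earlier messages. Up to time $2d$ they vanish on all groups of type $A$, so $\bar y\in Z_g$. At time $2d+1$ there are three kinds of exits to arm $g$:

- The vertex $h$ knows $Z$.
- The vertices $z$ above satisfy (5), so $\bar y\in Z_g$.
- For $v\in B_i$, the sets $F_{v,h}(t)$ contain only relay vertices. By (4), the ball of radius $2d+1$ around $v$ meets no group of type $A$, so again $\bar y\in Z_g$. ∎

### 4.3 The Later Rounds

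After time $2d$ we stop computing the messages and track an invariant instead. Put
$$x_i=\frac{a_i+b_i}{a_i+kb_i}.$$
Let $\mathcal P_j$ be the affine space of real polynomials $f$ of degree at most $j$ with $f(0)=1$. Define
$$\eta_i=\sum_gA_{g,i}-\frac{a_i}{b_i}B_i',\qquad\alpha_g(f)=\sum_if(x_i)\sum_{g'\ne g}A_{g',i},\qquad\beta(f)=\sum_if(x_i)\,\eta_i .$$

We have $\alpha_g(f)\perp Z_g$ and $\eta_i\perp Z$. By counting dimensions, the $\eta_i$ form an orthogonal basis of the orthogonal complement of $Z$ in $\mathcal E$. The projection of $\sum_{g'\ne g}A_{g',i}$ onto $\eta_i$ has coefficient
$$\frac{(k-1)a_i}{ka_i+a_i^2/b_i}=1-x_i .$$
Therefore
$$\alpha_g(f)\equiv\beta\big((1-x)f\big)\pmod Z,\qquad\beta(f)\equiv\alpha_g(f)\pmod{Z_g}.\tag{6}$$
Also $\bar{\mathbf 1}\equiv\alpha_g(1)$ modulo both $Z_g$ and $Z$.

**Lemma 6.** Let $j(t)=\lfloor t/(d-1)\rfloor$. At every time $t$,
$$\bar r_v(t)\in\alpha_g(\mathcal P_{j(t)})+Z_g\quad\text{for }v\in C_g,\qquad\bar r_v(t)\in\beta(\mathcal P_{j(t)+1})+Z\quad\text{for }v\in H.$$

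*Proof.* We use induction on $t$. The message $y_v(t)$ is a linear combination of $e_v$ and earlier messages of neighbors. Expand in the same way, recursively, every message of a vertex outside the zones. This writes $y_v(t)$ as a linear combination of vectors $y$ of three kinds:

1. $e_u$, where $u=v$ or $u$ is in no zone;
2. earlier messages from the zone of $v$;
3. messages sent along an adjoining arm by exits of the zone at its other end, at times at most $t-(d-1)$.

So $r_v(t)$ is an affine combination of $\mathbf 1$ and the vectors $\mathbf 1-y$. The target set is affine, and it contains $\bar{\mathbf 1}$ by (6) and the line after it. It suffices to show that it contains each $\bar{\mathbf 1}-\bar y$.

For the first kind, $\bar y$ lies in the space assigned to the zone of $v$. For the second kind, use the induction hypothesis.

For the third kind, use Lemma 5. If $\bar y$ lies in the space assigned to the zone of $v$, we are done. Otherwise the sender knows the space assigned to its own zone, and its residual is orthogonal to that space. By the induction hypothesis, its projected residual is then exactly $\alpha_g(f)$ if it is in $C_g$, and exactly $\beta(f)$ if it is in $H$. In both cases $f\in\mathcal P_{j(t)}$, because the message is at least $d-1$ rounds old. Now apply (6). ∎

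Lemma 6 shows that for each $t<J(d-1)$ there is an $f\in\mathcal P_J$ with
$$\rho_h(t)\ge\|\beta(f)\|^2\ge k\sum_{i=0}^Ja_if(x_i)^2.\tag{7}$$

### 4.4 Choosing the Group Sizes

We now pick the $x_i$ and $a_i$ so that no such polynomial makes (7) small.

**Lemma 7.** Let $L>0$, and let $x_i$ be proportional to $L^2+i^2$ for $i=0,\dots,J$. Put $\nu_0=1$, $\nu_i=2L^2/(L^2+i^2)$ for $i\ge1$, and $\nu=\sum_i\nu_i$. Every $f\in\mathcal P_J$ satisfies
$$\sum_i\nu_if(x_i)^2\ge\frac\nu{\cosh^2(\pi L)} .$$

*Proof.* Lagrange interpolation gives $1=f(0)=\sum_i\lambda_if(x_i)$, where
$$\lambda_i=\prod_{j\ne i}\frac{L^2+j^2}{j^2-i^2}.$$
Let $\Pi=\prod_{j=1}^J(1+L^2/j^2)$. Then $\lambda_0=\Pi$. For $i\ge1$ we have $\prod_{j\ne i}|j^2-i^2|=(J-i)!\,(J+i)!/2$, so
$$|\lambda_i|=\nu_i\Pi\,\frac{J!^2}{(J-i)!\,(J+i)!}\le\nu_i\Pi .$$
Cauchy–Schwarz gives $1\le\Pi^2\nu\sum_i\nu_if(x_i)^2$. The product formula for $\sinh$ gives $\Pi\le\sinh(\pi L)/(\pi L)$, and the partial fraction expansion of $\coth$ gives $\nu\le\pi L\coth(\pi L)$. Hence $\Pi\nu\le\cosh(\pi L)$, and the claim follows. ∎

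*Proof of Theorem 2.* Set
$$L=\ell/10,\quad J=q\ell,\quad k=404q^2,\quad M=202J^2,\quad\Gamma=4d(J+1)kM,\quad z_i=\ell^2+100i^2 .$$
Then $0<M-z_i<M\le kz_i-M$. Define
$$\gamma_i=\Big\lceil\frac{\Gamma\nu_i}{kz_i-M}\Big\rceil,\qquad a_i=\gamma_i(kz_i-M),\qquad b_i=\gamma_i(M-z_i).$$
This gives $x_i=z_i/M$, which is proportional to $L^2+i^2$. It also gives $b_i\le a_i$ and $\Gamma\nu_i\le a_i\le\Gamma\nu_i+kM$. Thus $a=\sum_ia_i$ satisfies $\Gamma\le a\le\frac54\Gamma\nu$. Take $W=\lceil a/(40d)\rceil$.

*Size.* The groups of type $A$ contain $ka$ vertices, and the other groups contain at most $2a$. The skeleton has at most $4kd$ vertices and at most $4kd$ edges. The relays contain $6k(3d+2)(J+1)\le24kd(J+1)$ vertices. Therefore
$$n\le ka+2a+\frac{ka}{10}+32kd(J+1)\le\frac54ka .$$
Since $\nu=O(\ell)$, we get $n=O(dq^7\ell^4)$.

*Degree and diameter.* Every degree is at least $W$, so $n/\delta\le50kd=20200\,q^2d$. Every vertex is within distance $2d+1$ of $h$, so the diameter is at most $4d+2$.

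*Time.* For $t<q\ell(d-1)$, inequality (7) and Lemma 7 give
$$\frac{\rho_h(t)}n\ge\frac{k\Gamma\nu}{n\cosh^2(\pi\ell/10)}\ge\frac{0.64}{\cosh^2(\pi\ell/10)} .$$
Now $\cosh^2(\pi/10)<1.11$, and increasing $\ell$ by one multiplies $\cosh^2(\pi\ell/10)$ by at most $e^{\pi/5}<2$. So the right side exceeds $2^{-\ell}$. ∎

**Remark 3.** Take $d=2$ and $q=1$, and let $\ell$ grow. Then $\delta\ge n/40400$, while $T_0\ge\ell=\Omega(n^{1/4})$. So the exact convergence time is not bounded by any function of $n/\delta$.

**Remark 4.** Take $d=2$ and $\ell=1$, and let $q$ grow. The diameter is at most 10, and Lemma 1(b) gives $\rho_v(t)\ge\rho_h(t+5)$ for all $v$. So every agent has precision below $n/2$ for $q-5=\Omega(n^{1/7})$ rounds, although it is within reach of every signal after 10.

## 5 Summary

For Bayesian agents with i.i.d. Gaussian signals, the worst-case time to reach accuracy $\varepsilon$ is, up to constants, $\log(1/\varepsilon)$ times the geometric mean of the diameter and $n/\delta$. This settles Open Problem 5.2 of [7]. The bound $O(n/\delta)$ holds at every fixed accuracy, the factor $\log(1/\varepsilon)$ is necessary, and the bound fails for exact convergence.

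Conjecture 5.1 of [7] follows at every fixed accuracy, but these theorems do not decide its exact form. The hard networks have large minimum degree, and we leave open whether $\sqrt{nD}$ is attained on bounded-degree graphs of small diameter.
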